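\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zsdp}{z_{\mathrm{SDP}}}
\DeclareMathOperator{\Diag}{Diag}

\title{Characterizing Max-$k$-Cut SDP Exactness via Node Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for exactness of the Frieze--Jerrum relaxation of Max-$k$-Cut when the edge weights are inner products of node features. Bhardwaj, Gogoi and Narayanan showed that perfect feature balance and feature dominance are each sufficient, and asked for a characterization. For scalar features we obtain a complete one, for every $k$ and every sign pattern. A partition solves the relaxation exactly when it is balanced, or when it has a prescribed shape and satisfies one cubic inequality. For $k=2$ this is the theorem of Laurent and Poljak. For features of any dimension we introduce a sign-free dominance condition that unifies the two known regimes, and we prove a converse when the remaining features have small coherence. In particular, if the feature matrix has coherence below $4(k-1)/(2k-1)^2$, then the relaxation is exact if and only if a perfectly balanced partition exists. This constant cannot be raised above $1/k$.
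\end{abstract}

\section{Introduction}

In the \emph{Max-$k$-Cut} problem, the vertices $[n]=\{1,\dots,n\}$ of a weighted graph $G$ are to be divided among $k$ parts so that the edges between parts carry as much weight as possible. The standard upper bound on the optimum is the semidefinite relaxation of Frieze and Jerrum~\cite{FJ}, which extends that of Goemans and Williamson~\cite{GW} for $k=2$. The relaxation is \emph{exact} on $G$ if some partition attains this bound.

We study exactness when every vertex $i$ has a \emph{feature vector} $f_i\in\R^r$ and
\[
w_{ij}=f_i^\top f_j\qquad(i\neq j).
\]
For $k=2$ and $r=1$ the question was settled by Laurent and Poljak~\cite{LP}. The relaxation is exact if and only if the features split into two groups of equal sum, or one of them has absolute value larger than the sum of the absolute values of the others.

For general $k$, the closest earlier work is that of Bhardwaj, Gogoi and Narayanan~\cite{BGN}. Their main theorem is a normal-cone certificate for exactness. From it they deduce exactness under \emph{perfect feature balance}, where $k$ parts have the same feature sum, and under \emph{feature dominance}, where all features are non-negative and $k-1$ of them each dominate the sum of the rest coordinatewise. These conditions are sufficient only, and a feature-based characterization is posed there as an open problem. They also observe numerically that the scalar features $(6,3,1,-2)$ give an inexact instance for $k=3$. Thus the obvious extension of the Laurent--Poljak criterion to signed features is false.

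\subsection{Our Contributions}

In Section~\ref{sec:general} we treat features of arbitrary dimension. We first note that the certificate of~\cite{BGN} is also necessary (Theorem~\ref{thm:cert}). This step is routine duality; the substance of the paper lies in deciding from the features whether a certificate exists. We introduce \emph{relative dominance}, which allows arbitrary signs and any number $q\in\{0,\dots,k-1\}$ of dominating vertices. Together with balance of the other vertices it implies exactness (Proposition~\ref{prop:dom}), and the two regimes of~\cite{BGN} are contained in the cases $q=0$ and $q=k-1$. Our first main result, Theorem~\ref{thm:coh}, proves the converse when the other vertices have small coherence, and gives the value of the relaxation in closed form. The coherence threshold does not depend on $n$ or $r$. For $q=0$ it is optimal up to the factor $1-(2k-1)^{-2}$ (Corollary~\ref{cor:coh}).

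In Section~\ref{sec:rankone} we prove our second main result, Theorem~\ref{thm:rankone}. It solves the characterization problem for rank-$1$ feature graphs, with no assumption on $k$, on signs or on coherence. For $k\ge3$ it exhibits a further source of exactness, in which the largest positive feature shares its part with all the negative ones and a cubic inequality holds. For example, when $k=3$ and $a>4$, the instance $(a,3,1,-2)$ is exact if and only if $a\ge 9$.

\section{Preliminaries and Notation}

\subsection{The Frieze--Jerrum SDP relaxation}

Fix $k\ge2$. The \emph{$k$-way elliptope} $\cL_{n,k}$ consists of the positive semidefinite $n\times n$ matrices $X$ with unit diagonal and $X_{ij}\ge-1/(k-1)$ for $i\ne j$. The relaxation is
\begin{equation}\label{eq:sdp}
\zsdp=\max_{X\in\cL_{n,k}}\ \frac{k-1}{k}\sum_{i<j}w_{ij}(1-X_{ij}).
\end{equation}
A partition $\cA=(A_1,\dots,A_k)$ of $[n]$ may have empty parts. Write $\one_A$ for the indicator vector of $A$ and $\one$ for the all-ones vector. The \emph{$k$-partition matrix} of $\cA$ is
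\begin{equation}\label{eq:Z}
Z=\frac{k}{k-1}\sum_{\ell=1}^k\Bigl(\one_{A_\ell}-\frac1k\one\Bigr)\Bigl(\one_{A_\ell}-\frac1k\one\Bigr)^{\!\top}.
\end{equation}
Its entries are $1$ within parts and $-1/(k-1)$ between parts, and its objective value in \eqref{eq:sdp} is the cut value of $\cA$. We call $\cA$ \emph{tight} if $Z$ is optimal for \eqref{eq:sdp}. Hence the relaxation is exact if and only if some partition is tight.

\subsection{Notations and Definitions}

We write $\Id$ for the identity matrix, $J$ for the all-ones matrix and $\langle A,B\rangle=\operatorname{tr}(AB)$. The principal submatrix of $M$ on a set $R$ is $M[R]$, and the restriction of a vector $u$ to $R$ is $u_R$.

The \emph{feature matrix} is $F=[f_1,\dots,f_n]\in\R^{r\times n}$, and $F_R$ consists of its columns indexed by $R$. Every weighted graph has a feature matrix, since a large enough diagonal makes the weight matrix positive semidefinite. We put $t=\sum_i f_i$ and, for a partition $\cA$, we put $s_\ell=\sum_{i\in A_\ell}f_i$. The partition is \emph{perfectly balanced} if $s_1=\dots=s_k$.

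The substitution $Y=((k-1)X+J)/k$ maps $\cL_{n,k}$ bijectively onto the set of symmetric matrices with
\begin{equation}\label{eq:Y}
Y_{ii}=1,\qquad Y_{ij}\ge0,\qquad Y\succeq J/k ,
\end{equation}
and it turns the objective of \eqref{eq:sdp} into
\begin{equation}\label{eq:obj}
\sum_{i<j}w_{ij}(1-Y_{ij})=\frac12\bigl(\|t\|^2-\langle F^\top F,Y\rangle\bigr).
\end{equation}
A partition corresponds to $Y=\sum_\ell\one_{A_\ell}\one_{A_\ell}^\top$, for which $\langle F^\top F,Y\rangle=\sum_\ell\|s_\ell\|^2$.

\section{Feature-Structural Characterizations of SDP Exactness}\label{sec:general}

For $k=2$, the study of exactness goes back to Delorme and Poljak~\cite{DP}, and many exact families are collected in~\cite{BGNP}. For $k\ge3$, van Dam and Sotirov~\cite{vDS} found unweighted families attaining an eigenvalue bound. More recently, Bhardwaj~\cite{B} proved that recognizing exactness is strongly NP-hard for every fixed $k\ge3$. The closest antecedent of our coherence condition is a theorem of Saunderson, Chandrasekaran, Parrilo and Willsky~\cite[Theorem~4.2]{SCPW}: every subspace of coherence below $1/2$ lies in the kernel of a matrix in $\cL_{n,2}$. For $k\ge3$ the off-diagonal entries of that matrix must be controlled as well, and we do this by a different construction. We begin with the two notions that enter our results.

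\begin{definition}[Relative dominance]\label{def:dom}
For $I\subseteq[n]$ with $|I|\le k-1$, put
\[
R=[n]\setminus I,\qquad p=k-|I|,\qquad \sigma=\frac1p\sum_{j\in R}f_j .
\]
The set $I$ is \emph{relatively dominating} if
\[
f_i^\top f_j\ge\sigma^\top f_j\quad(i\in I,\ j\in R),
\qquad
f_i^\top f_{i'}\ge\|\sigma\|^2\quad(i,i'\in I,\ i\ne i').
\]
We say that $R$ \emph{splits evenly} if it can be partitioned into $p$ sets, each with feature sum $\sigma$.
\end{definition}

The empty set is always relatively dominating. So is every feature-dominating set in the sense of~\cite{BGN}, for which $p=1$, all features are non-negative, and $f_i\ge\sigma$ coordinatewise for $i\in I$.

\begin{definition}[Coherence, cf.~\cite{SCPW}]
The \emph{coherence} of a matrix $F$ is $\mu(F)=\max_iP_{ii}$, where $P$ is the orthogonal projection onto the row space of $F$.
\end{definition}

In the next theorem, the implication from (ii) to (i) is a restatement of \cite[Theorem~4]{BGN}.

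\begin{theorem}[Normal-cone characterization]\label{thm:cert}
For a partition $\cA$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cA$ is tight.
\item[(ii)] There are $M\succeq0$ and $y\in\R^n$ such that $M\one_{A_\ell}=y$ for all $\ell$, $M_{ij}=w_{ij}$ for distinct $i,j$ in the same part, and $M_{ij}\le w_{ij}$ for $i,j$ in different parts.
\item[(iii)] There are features $\tilde f_1,\dots,\tilde f_n$, of some dimension, for which $\cA$ is perfectly balanced and $\tilde f_i^\top\tilde f_j\le w_{ij}$ for all $i\neq j$, with equality within parts.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be the weight matrix, with zero diagonal. Problem \eqref{eq:sdp} amounts to minimizing $\langle W,X\rangle$ over $\cL_{n,k}$, and $X=\Id$ is strictly feasible. Hence the Karush--Kuhn--Tucker conditions are necessary and sufficient. They say that $Z$ is optimal if and only if
\[
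W=M+\Lambda+D,\qquad M\succeq0,\qquad\langle M,Z\rangle=0,
\]
where $D$ is diagonal and $\Lambda$ is symmetric, entrywise non-negative and supported on pairs in different parts. By \eqref{eq:Z}, a matrix $M\succeq0$ satisfies $\langle M,Z\rangle=0$ exactly when $M\one_{A_\ell}$ is independent of $\ell$. Thus (i) and (ii) are equivalent.

A matrix $M$ is positive semidefinite exactly when $M=\tilde F^\top\tilde F$ for some $\tilde F$. In that case $M(\one_{A_\ell}-\one_{A_m})=0$ if and only if $\tilde F(\one_{A_\ell}-\one_{A_m})=0$. Thus (ii) and (iii) are equivalent.
\end{proof}

We call a pair $(M,y)$ as in (ii) a \emph{certificate} for $\cA$. The features constrain it as follows.

\begin{lemma}\label{lem:cert}
Let $(M,y)$ be a certificate for $\cA$, and put $d_i=y_i-f_i^\top s_\ell$ for $i\in A_\ell$.
\begin{enumerate}
\item[(a)] The number $c=\sum_{i\in A_\ell}y_i$ does not depend on $\ell$. It is non-negative, and $c=0$ implies $y=0$.
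\item[(b)] $y_i\le f_i^\top s_m$ whenever $i\notin A_m$, and $c\le s_\ell^\top s_m$ whenever $\ell\ne m$.
\item[(c)] If $\sum_{i\in A_\ell}x_if_i=0$, then $\sum_{i\in A_\ell}d_ix_i^2\ge0$. In particular, within each part the features with $d_i<0$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, $\one_{A_\ell}^\top y=\one_{A_\ell}^\top M\one_{A_m}=y^\top\one_{A_m}$. Taking $m=\ell$ gives $c\ge0$, and if $c=0$ then $y=M\one_{A_\ell}=0$ because $M\succeq0$. This proves (a).

For $i\notin A_m$ we have $y_i=\sum_{j\in A_m}M_{ij}\le f_i^\top s_m$. Summing over $i\in A_\ell$ completes the proof of (b).

The matrices $M[A_\ell]$ and $F_{A_\ell}^\top F_{A_\ell}$ agree off the diagonal, and their row sums are $y_i$ and $f_i^\top s_\ell$. Hence
\[
F_{A_\ell}^\top F_{A_\ell}+\Diag(d_{A_\ell})=M[A_\ell]\succeq0,
\]
which gives (c).
\end{proof}

The following proposition contains \cite[Propositions~6 and~7]{BGN}. Its proof uses their device of replacing each dominating feature by the target sum.

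\begin{proposition}\label{prop:dom}
Let $I$ be relatively dominating. Then
\[
\zsdp\le U_I:=\frac12\Bigl(\|t\|^2-\sum_{i\in I}\|f_i\|^2-p\|\sigma\|^2\Bigr).
\]
Some partition has cut value $U_I$ if and only if $R$ splits evenly. In that case the singletons of $I$, together with any even split of $R$, form a tight partition.
\end{proposition}

\begin{proof}
Put $\tilde f_i=\sigma$ for $i\in I$ and $\tilde f_j=f_j$ for $j\in R$. These vectors sum to $k\sigma$, and $\tilde f_i^\top\tilde f_j\le w_{ij}$ for $i\ne j$. Hence every $Y$ satisfying \eqref{eq:Y} obeys
\begin{align*}
\langle F^\top F,Y\rangle&\ge\langle\tilde F^\top\tilde F,Y\rangle+\sum_{i\in I}\bigl(\|f_i\|^2-\|\sigma\|^2\bigr),\\
\langle\tilde F^\top\tilde F,Y\rangle&\ge\langle\tilde F^\top\tilde F,J/k\rangle=k\|\sigma\|^2 .
\end{align*}
By \eqref{eq:obj} this gives $\zsdp\le U_I$. The singletons of $I$ together with an even split of $R$ have cut value $U_I$, so they form a tight partition.

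Conversely, suppose that a partition has cut value $U_I$, and let $\tilde s_\ell$ be its part sums for $\tilde F$. Both inequalities above are then equalities, so $\sum_\ell\|\tilde s_\ell\|^2=k\|\sigma\|^2$. Since $\sum_\ell\tilde s_\ell=k\sigma$, every $\tilde s_\ell$ equals $\sigma$. At least $p$ parts are disjoint from $I$. Any $p-1$ of them, together with the remainder of $R$, split $R$ evenly.
\end{proof}

For the converse we need a fractional solution that annihilates the features and has small off-diagonal entries. We obtain it from a matrix with constant diagonal lying below a projection.

\begin{lemma}\label{lem:proj}
Let $0<\theta<1$, and let $F$ be a matrix with $n$ columns such that
\[
\mu(F)\le\frac{4\theta(1-\theta)}{(1+\theta)^2}.
\]
Then there is $X\succeq0$ with unit diagonal such that $FX=0$ and $|X_{ij}|\le(1-\theta)/\theta$ for all $i\neq j$.
\end{lemma}

\begin{proof}
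Let $P$ be the projection onto the row space of $F$, let $Q=\Id-P$, and let $\mathcal K=\{T:0\preceq T\preceq Q\}$. It suffices to find $T\in\mathcal K$ with all diagonal entries equal to $\theta$. Indeed, $FQ=0$ then gives $FT=0$. Moreover, $\Id-T$ is positive semidefinite with diagonal $1-\theta$, so $|T_{ij}|\le1-\theta$ for $i\neq j$. Thus $X=T/\theta$ is as required.

We claim that for every $H\subseteq[n]$, with complement $L$, there is $T\in\mathcal K$ such that
\begin{equation}\label{eq:HL}
T_{ii}\ge\theta\quad(i\in H),\qquad T_{ii}\le\theta\quad(i\in L).
\end{equation}
The lemma follows from this claim. The diagonals of the matrices in $\mathcal K$ form a compact convex set. If this set missed $\theta\one$, there would be $\omega\in\R^n$ with $\sum_i\omega_i(T_{ii}-\theta)<0$ for all $T\in\mathcal K$. This contradicts \eqref{eq:HL} for $H=\{i:\omega_i>0\}$.

To prove the claim we use the classical principal vectors of a pair of subspaces. Choose an orthonormal basis $\mathcal B$ of the range of $Q$ that diagonalizes the quadratic form $u\mapsto\|u_L\|^2$. The vectors $u_L$, for $u\in\mathcal B$, are pairwise orthogonal, with squared norms $\gamma_u\in[0,1]$. Consequently the vectors $u_H$ are also pairwise orthogonal, with squared norms $1-\gamma_u$. Define
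\[
T=\sum_{u\in\mathcal B}\varphi(\gamma_u)\,uu^\top,
\qquad
\varphi(\gamma)=\begin{cases}1,&\gamma\le\theta,\\ \theta/\gamma,&\gamma>\theta.\end{cases}
\]
Since $0\le\varphi\le1$, we have $T\in\mathcal K$. Every nonzero eigenvalue of $T[L]$ has the form $\varphi(\gamma_u)\gamma_u\le\theta$. Hence $T_{ii}\le\theta$ for $i\in L$.

Now put $\beta=(1+\theta)^2/(4\theta)\ge1$. Then
\begin{equation}\label{eq:tangent}
\varphi(\gamma)(1-\gamma)\ge1-\beta\gamma\qquad(0\le\gamma\le1).
\end{equation}
For $\gamma\le\theta$ this follows from $\beta\ge1$. For $\gamma>\theta$ it follows from
\[
\frac{\theta(1-\gamma)}{\gamma}-1+\beta\gamma=\frac{\bigl((1+\theta)\gamma-2\theta\bigr)^2}{4\theta\gamma}.
\]
Each nonzero $u_H$ is an eigenvector of $T[H]$ with eigenvalue $\varphi(\gamma_u)(1-\gamma_u)$. It is also an eigenvector of $P[H]=\Id-Q[H]$, with eigenvalue $\gamma_u$. On the orthogonal complement of these vectors in $\R^H$, the matrix $T[H]$ vanishes and $P[H]$ is the identity, which is the case $\gamma=1$ of the same relation. Therefore \eqref{eq:tangent} gives $T[H]\succeq\Id-\beta P[H]$. For $i\in H$ we conclude that $T_{ii}\ge1-\beta\mu(F)\ge\theta$.
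\end{proof}

For an integer $p\ge2$, the bound in Lemma~\ref{lem:proj} at $\theta=1-1/p$ is
\[
\mu_p:=\frac{4(p-1)}{(2p-1)^2}=\frac1p\Bigl(1-\frac1{(2p-1)^2}\Bigr).
\]

\begin{theorem}[Necessity of balance and dominance]\label{thm:coh}
Let $I\subsetneq[n]$ with $|I|\le k-2$, and let $R,p,\sigma$ be as in Definition~\ref{def:dom}. Suppose that $\mu(F_R)<\mu_p$.
\begin{enumerate}
\item[(a)] A partition consisting of the singletons of $I$ and a partition $(A_1,\dots,A_p)$ of $R$ is tight if and only if $s_1=\dots=s_p$ and $I$ is relatively dominating.
\item[(b)] If $I$ is relatively dominating, then $\zsdp=U_I$, and the relaxation is exact if and only if $R$ splits evenly.
\end{enumerate}
\end{theorem}

\begin{proof}
By continuity, Lemma~\ref{lem:proj} applies to $F_R$ with some $\theta>1-1/p$. It gives a matrix $X\succeq0$, indexed by $R$ and with unit diagonal, such that
\[
F_RX=0,\qquad X_{ij}>-\frac1{p-1}\quad(i\ne j).
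\]

(a) Sufficiency is Proposition~\ref{prop:dom}. For necessity, let $(M,y)$ be a certificate and let $Z'$ be the $p$-partition matrix of $(A_1,\dots,A_p)$. We have $M[R]\one_{A_\ell}=y_R$ for all $\ell\le p$, so $\langle M[R],Z'\rangle=0$ by \eqref{eq:Z}.

Put $S=F_R^\top F_R-M[R]$. Its off-diagonal entries vanish within parts and are non-negative between parts. Computing $\langle S,X-Z'\rangle$ first entrywise and then from the definition of $S$ gives
\[
\sum_{(i,j)}S_{ij}\Bigl(X_{ij}+\frac1{p-1}\Bigr)
=-\langle M[R],X\rangle-\frac p{p-1}\sum_{\ell=1}^p\|s_\ell-\sigma\|^2,
\]
where the sum on the left runs over ordered pairs of vertices of $R$ in different parts. The left side is non-negative and the right side is non-positive, so both vanish. It follows that $s_\ell=\sigma$ for all $\ell\le p$. Since $X_{ij}+1/(p-1)>0$, it also follows that $M_{ij}=w_{ij}$ for all distinct $i,j\in R$.

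Given $j\in R$, choose $m\le p$ with $j\notin A_m$, which is possible because $p\ge2$. Then
\[
y_j=\sum_{j'\in A_m}M_{jj'}=f_j^\top\sigma .
\]
Summing over $j\in A_1$ gives $c=\|\sigma\|^2$. Lemma~\ref{lem:cert}(b), applied to the singleton parts, now gives $f_j^\top\sigma\le f_j^\top f_i$ for $i\in I$ and $j\in R$, and $\|\sigma\|^2\le f_i^\top f_{i'}$ for distinct $i,i'\in I$. Thus $I$ is relatively dominating.

(b) Let $Y$ be block diagonal, with $Y[I]=\Id$ and $Y[R]=((p-1)X+J)/p$. It has unit diagonal and non-negative entries. Since $|I|+p=k$, the Cauchy--Schwarz inequality gives
\[
x^\top Yx\ge\sum_{i\in I}x_i^2+\frac1p\Bigl(\sum_{j\in R}x_j\Bigr)^2\ge\frac1k\Bigl(\sum_{i=1}^nx_i\Bigr)^2
\qquad(x\in\R^n).
\]
So $Y$ satisfies \eqref{eq:Y}. As $F_RX=0$, we have $\langle F^\top F,Y\rangle=\sum_{i\in I}\|f_i\|^2+p\|\sigma\|^2$, and the objective value of $Y$ is $U_I$. Both assertions now follow from Proposition~\ref{prop:dom}.
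\end{proof}

\begin{corollary}\label{cor:coh}
If $\mu(F)<\mu_k$, then $\zsdp=\frac{k-1}{2k}\|t\|^2$, and the relaxation is exact if and only if a perfectly balanced partition exists. The equivalence becomes false if $\mu_k$ is replaced by any constant larger than $1/k$.
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:coh}(b) with $I=\emptyset$.

For the second, let $0<\varepsilon<1$ and take the scalar features $1+\varepsilon$, $1-\varepsilon$, $\varepsilon$, together with $k-2$ features equal to $1$. The first vertex forms a relatively dominating set with $\sigma=1$, and the others split evenly. By Proposition~\ref{prop:dom} the relaxation is exact. No partition is perfectly balanced, because the features are positive and $1+\varepsilon>t/k$. The coherence is $(1+\varepsilon)^2/(k+3\varepsilon^2)$, which tends to $1/k$ as $\varepsilon\to0$.
\end{proof}

\begin{remark}
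For $k=3$ the best threshold therefore lies between $0.32$ and $1/3$. For $k=2$ the theorem of~\cite{SCPW} already gives the optimal value $1/2$, so Corollary~\ref{cor:coh} is new only for $k\ge3$.

The hypothesis holds for typical large instances of fixed dimension. We have $\mu(F)\le\max_i\|f_i\|^2/\lambda$, where $\lambda$ is the least positive eigenvalue of $FF^\top$. If the features are independent samples from a fixed nonzero distribution on $\R^r$ with finite second moment, then almost surely $\max_i\|f_i\|^2=o(n)$ while $\lambda$ grows linearly in $n$. Hence, almost surely, exactness is equivalent to perfect balance for all large $n$.
\end{remark}

\section{Rank-1 Feature Graphs}\label{sec:rankone}

We now drop the coherence assumption and let the features be real numbers. A vertex with feature $0$ is isolated. Deleting it does not affect tightness, because any feasible matrix on the other vertices extends by a diagonal entry $1$. Negating all features leaves the weights unchanged. Throughout this section we may therefore assume that
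\[
f_i\ne0\quad(i\in[n]),\qquad t\ge0 .
\]
We write $N=\{j:f_j<0\}$ and $b=\sum_{j\in N}|f_j|$.

\subsection{Tight partitions}

Perfectly balanced partitions are tight by Proposition~\ref{prop:dom}. The next theorem describes all other tight partitions. Its proof constructs a certificate whose off-diagonal blocks have rank one. Dual solutions with low-rank off-diagonal blocks are familiar from exact recovery results for clustering relaxations~\cite{IMPV,PW}.

\begin{theorem}[Rank-1 characterization]\label{thm:rankone}
Let $k\ge2$, and let $\cA$ be a partition with $s_1\ge\dots\ge s_k$ and $s_1>s_k$. Then $\cA$ is tight if and only if the following three conditions hold.
\begin{enumerate}
\item[(R1)] Every part with $s_\ell>s_k$ contains exactly one vertex with a positive feature.
\item[(R2)] Every vertex with a negative feature lies in $A_1$.
\item[(R3)] The positive feature $a$ in $A_1$ satisfies
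\[
b\,s_2^2\le(a-s_2)\,s_{k-1}s_k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $(M,y)$ be a certificate, with $c$ and $d$ as in Lemma~\ref{lem:cert}. Part (b) of that lemma gives
\begin{equation}\label{eq:d}
d_i\le f_i(s_m-s_\ell)\qquad(i\in A_\ell,\ m\ne\ell).
\end{equation}
Since $t\ge0$ and $s_1>s_k$, we have $s_1>0$. Then $0\le c\le s_1s_k$ shows that $s_k\ge0$.

A part with $s_\ell>s_k$ has positive sum, so it contains a positive feature. By \eqref{eq:d} with $m=k$, each positive feature in it has $d_i<0$. Any two scalars are linearly dependent, so Lemma~\ref{lem:cert}(c) gives (R1).

Suppose that (R2) fails, and let $j\in N\cap A_\ell$ with $\ell\ge2$. Then $y_j\le f_js_1<0$, so $c>0$. Since $c\le s_1s_\ell$, we get $s_\ell>0$. Let $\pi$ be the sum of the positive features in $A_\ell$, and let $-\nu$ be the sum of the negative ones. Then $\pi>\nu>0$. For $i\in A_\ell$, put $x_i=\nu$ if $f_i>0$ and $x_i=\pi$ if $f_i<0$, so that $\sum_{i\in A_\ell}x_if_i=0$. Apply \eqref{eq:d} with an arbitrary index $m\ne\ell$ to the positive features, and with the index $1$ to the negative ones. Lemma~\ref{lem:cert}(c) then gives
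\[
0\le\sum_{i\in A_\ell}d_ix_i^2\le\pi\nu\bigl(\nu(s_m-s_\ell)-\pi(s_1-s_\ell)\bigr).
\]
If $s_\ell<s_1$, the right side is negative for $m=1$. If $s_\ell=s_1$, then $\ell\ne k$ and the right side is negative for $m=k$. This contradiction proves (R2).

Thus $A_1=\{h\}\cup N$ with $f_h=a$. We have $s_1=a-b$, and so $a-s_2\ge b\ge0$. Condition (R3) is immediate if $b=0$, so let $b>0$. Put $\eta=-\sum_{j\in N}y_j$. Since $y_j\le f_js_2$ for $j\in N$, we have $\eta\ge bs_2\ge0$. Using $\sum_{j\in N}M_{jh}=-ab$, we find
\[
\one_{A_1}^\top M\one_{A_1}=c,\qquad
\one_N^\top M\one_{A_1}=-\eta,\qquad
\one_N^\top M\one_N=ab-\eta .
\]
The Cauchy--Schwarz inequality for $M$, together with $c\le s_{k-1}s_k$, yields
\[
b^2s_2^2\le\eta^2\le c\,(ab-\eta)\le c\,b(a-s_2)\le b\,(a-s_2)\,s_{k-1}s_k .
\]
Dividing by $b$ gives (R3).

\medskip
\emph{Sufficiency.} Assume (R1)--(R3). Again $A_1=\{h\}\cup N$ with $f_h=a$, and $a-s_2\ge b$. The other parts contain only positive features, so $s_k\ge0$. We distinguish three cases.

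\smallskip
\emph{Case 1: $b=0$.} The parts with $s_\ell>s_k$ are singletons. Their union is relatively dominating with $\sigma=s_k$, and the other parts split its complement evenly. Proposition~\ref{prop:dom} shows that $\cA$ is tight.

\smallskip
\emph{Case 2: $b>0$, and $k=2$ or $s_2=0$.} The features outside $A_1$ sum to $s_2$; if $s_2=0$, there are none. If $X\in\cL_{n,k}$ is the Gram matrix of unit vectors $v_i$, the triangle inequality gives
\[
\langle F^\top F,X\rangle=\Bigl\|\sum_if_iv_i\Bigr\|^2\ge(a-b-s_2)^2=(s_1-s_2)^2=\langle F^\top F,Z\rangle .
\]
Hence $\cA$ is tight.

\smallskip
\emph{Case 3: $b>0$, $k\ge3$ and $s_2>0$.} Put $c=s_{k-1}s_k$. By (R3) we have $c>0$, so all part sums are positive. Since $s_{k-1}\le s_2$, we have $c\le s_2s_k$, and (R3) gives $bs_2\le(a-s_2)s_k$. Adding these two inequalities,
\begin{equation}\label{eq:hub}
c+bs_2\le as_k .
\end{equation}
Define $y\in\R^n$ by
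\[
y_h=c+bs_2,\qquad y_j=s_2f_j\quad(j\in N),\qquad y_i=\frac{c\,f_i}{s_\ell}\quad(i\in A_\ell,\ \ell\ge2).
\]
The entries of $y$ sum to $c$ on each part. For $i\in A_\ell$ put $d_i=y_i-f_is_\ell$, and let
\[
B_\ell=F_{A_\ell}^\top F_{A_\ell}+\Diag(d_{A_\ell}).
\]
Then $B_\ell\one=y_{A_\ell}$ and $\one^\top B_\ell\one=c$.

We first show that every $B_\ell$ is positive semidefinite. Let $\ell\ge2$. If $s_\ell>s_k$, then $A_\ell$ is a singleton and $B_\ell=(c)$. If $s_\ell=s_k$, then $d_i=f_i(s_{k-1}-s_k)\ge0$ for all $i\in A_\ell$. In both cases $B_\ell\succeq0$.

For $\ell=1$ we have $d_h=c+bs_2-as_1$ and $d_j=|f_j|(s_1-s_2)$ for $j\in N$. Given $x\in\R^{A_1}$, let $\bar x=b^{-1}\sum_{j\in N}|f_j|x_j$. By convexity, $\sum_{j\in N}|f_j|x_j^2\ge b\bar x^2$. Using $s_1=a-b$, we obtain
\begin{align*}
x^\top B_1x&\ge(ax_h-b\bar x)^2+d_hx_h^2+b(s_1-s_2)\bar x^2\\
&=(ab+bs_2+c)\,x_h^2-2ab\,x_h\bar x+b(a-s_2)\,\bar x^2 .
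\end{align*}
This binary form has a positive leading coefficient. Its determinant is $b\bigl(c(a-s_2)-bs_2^2\bigr)$, which is non-negative by (R3). Hence $B_1\succeq0$.

By the Cauchy--Schwarz inequality for $B_\ell$, the matrix $C_\ell=B_\ell-y_{A_\ell}y_{A_\ell}^\top/c$ is positive semidefinite. It also satisfies $C_\ell\one=0$. Let
\[
M=\frac1c\,yy^\top+\bigl(C_1\oplus\dots\oplus C_k\bigr).
\]
Then $M\succeq0$ and $M\one_{A_\ell}=y$ for all $\ell$. Since $M[A_\ell]=B_\ell$, we have $M_{ij}=w_{ij}$ for distinct vertices of the same part.

It remains to check that $M_{ij}=y_iy_j/c\le f_if_j$ between parts. We may assume that $i\in A_\ell$ with $\ell\ge2$. Then $f_i>0$, and the required inequality reads
\[
y_j\le s_\ell f_j\qquad(j\notin A_\ell).
\]
For $j=h$ it follows from \eqref{eq:hub}. For $j\in N$ it follows from $s_2\ge s_\ell$ and $f_j<0$. For $j\in A_m$ with $m\ge2$ and $m\ne\ell$, it follows from $c=s_{k-1}s_k\le s_\ell s_m$. Thus $(M,y)$ is a certificate, and $\cA$ is tight by Theorem~\ref{thm:cert}.
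\end{proof}

\subsection{Exact instances}

An unbalanced tight partition is almost determined by the sorted features. This gives a criterion stated directly in terms of the instance. Let $a_1\ge a_2\ge\cdots$ be the positive features, followed by zeros, and put
\[
\sigma_j=\frac1{k-j}\sum_{i>j}a_i\qquad(1\le j\le k-1).
\]
Let $q$ be the least $j$ with $a_{j+1}\le\sigma_j$. It exists, since $j=k-1$ has this property. Finally, put $\tau_\ell=\max\{a_\ell,\sigma_q\}$ for $2\le\ell\le k$.

\begin{corollary}\label{cor:rankone}
Let $k\ge3$. The relaxation is exact if and only if a perfectly balanced partition exists, or both of the following hold:
\begin{enumerate}
\item[(i)] the numbers $a_i$ with $i>q$ can be divided into $k-q$ groups of equal sum;
\item[(ii)] $b\,\tau_2^2\le(a_1-\tau_2)\,\tau_{k-1}\tau_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\cA$ be an unbalanced tight partition, ordered as in Theorem~\ref{thm:rankone}, and let $q'$ be the number of parts with $s_\ell>s_k$. By (R1) and (R2), the positive features in these parts are $a\ge s_2\ge\dots\ge s_{q'}$, all larger than $s_k$, and every other positive feature is at most $s_k$. Therefore $a=a_1$, $s_\ell=a_\ell$ for $2\le\ell\le q'$, and $s_k=\sigma_{q'}\ge a_{q'+1}$. For $1\le j<q'$, the number $\sigma_j$ is the average of $a_{j+1},\dots,a_{q'}$ and $k-q'\ge1$ copies of $s_k$, so $\sigma_j<a_{j+1}$. Hence $q'=q$ and $s_\ell=\tau_\ell$ for all $\ell\ge2$. The last $k-q$ parts give (i), and (R3) gives (ii).

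Conversely, assume (i) and (ii). If $q>1$, minimality gives $a_q>\sigma_{q-1}$, which is equivalent to $a_q>\sigma_q$. Let $A_1$ consist of $N$ and the vertex with feature $a_1$. Let the vertices with features $a_2,\dots,a_q$ be singletons, and let the groups in (i) be the remaining parts. Then $s_\ell=\tau_\ell$ for $\ell\ge2$.

We check that $s_1=a_1-b\ge\tau_2$. If $\tau_k>0$, then (ii) gives $a_1-\tau_2\ge b\tau_2^2/(\tau_{k-1}\tau_k)\ge b$. If $\tau_k=0$, then (ii) forces $b=0$ or $\tau_2=0$. In the first case $s_1=a_1\ge a_2=\tau_2$, and in the second $s_1=t\ge0=\tau_2$. So the part sums are non-increasing, and the partition is either perfectly balanced or satisfies (R1)--(R3). Either way it is tight.
\end{proof}

\begin{remark}
For $k=2$, condition (R3) follows from (R1) and (R2), and Theorem~\ref{thm:rankone} reduces to the criterion of Laurent and Poljak~\cite{LP}. For positive features and any $k$, the theorem says that a partition is tight if and only if every part whose sum exceeds the minimum is a singleton. For instance, $(5,1,1,1,1)$ is exact for $k=3$, although these features satisfy neither condition of~\cite{BGN}.

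With signs, the cubic inequality matters. Take $k=3$ and the features $(a,3,1,-2)$ with $a>4$. No partition is perfectly balanced, since $a-2>t/3$. Here $q=2$, $b=2$, $\tau_2=3$ and $\tau_3=1$. Condition (i) is trivial and (ii) reads $18\le3(a-3)$, so the relaxation is exact if and only if $a\ge9$. The case $a=6$ proves the inexactness found numerically in \cite[Remark~8]{BGN}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:rankone} tests a given partition with $O(n+k)$ arithmetic operations and no semidefinite program. For fixed $k$ and integer scalar features, the conditions of Corollary~\ref{cor:rankone} can be checked by dynamic programming over the part sums. Exactness is then decidable in pseudo-polynomial time, whereas for general weights the problem is strongly NP-hard~\cite{B}.
\end{remark}

\section{Concluding Remarks}

We have characterized exactness of the Frieze--Jerrum relaxation for all rank-$1$ feature graphs. In arbitrary dimension, we have shown that balance and relative dominance are necessary as well as sufficient for partitions made of singletons and parts whose union has small coherence.

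Two questions remain open. The first is the best threshold in Corollary~\ref{cor:coh} for $k\ge3$, which we have located only within the interval $[\mu_k,1/k]$. The second concerns features of dimension $r\ge2$ with no coherence assumption. There Theorem~\ref{thm:cert} still applies, but we have no explicit criterion. Lemma~\ref{lem:cert} offers a starting point: in a tight partition, all but at most $r$ vertices $i$ of each part $A_\ell$ satisfy $f_i^\top s_\ell\le f_i^\top s_m$ for every $m$.

\end{document}
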